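# Threshold Pricing for System Optimal Traffic Assignment with Recourse when Disruption Risk Grows with Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

When links switch randomly among states and travelers reroute *en route*, state-dependent marginal cost tolls are known to produce a system optimum, provided that the state probabilities do not depend on traffic. This paper allows them to depend on traffic. We assume that link-states are independent given the flows, that their probabilities are positive Lipschitz functions of the link flows, and that extra traffic can only shift probability toward slower states. We also assume that total travel time in each link-state is convex and that travelers share one value of time. The system problem is then nonconvex in general. We add to the marginal toll a bounded nonnegative surcharge, which is the same in all states of a link and jumps when the link flow passes its optimal value. Under these tolls an equilibrium exists and every equilibrium is globally optimal. With strict convexity the equilibrium flow is unique. The surcharge vanishes for constant probabilities, which recovers the earlier theorem. Examples show that tolls computed from a link's own data can be arbitrarily inefficient, and that no continuous state-independent surcharge gives the same guarantee.

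**Keywords:** equilibrium with recourse; marginal cost pricing; endogenous incidents; threshold tolls; coupling

## 1 Introduction

Drivers who learn of an incident ahead often change their routes. Assignment models with recourse capture this by letting travelers choose routing policies in place of paths. Each link is in one of finitely many states, which travelers learn at its tail node, and at a user equilibrium with recourse (UER) only policies of least expected cost are used (Unnikrishnan and Waller, 2009). Rambha, Boyles, Unnikrishnan, and Stone (2018) defined the corresponding system optimum with recourse (SOR). They proved that charging the marginal congestion cost of each link-state makes the two coincide. Related incentive results exist for Markov decision process routing games (Calderone and Sastry, 2017; Li et al., 2019) and mean field games (Carmona et al., 2023).

In these models traffic affects costs but not the law of the random events. In practice, crashes and breakdowns become more frequent as volumes rise. The study of this second externality goes back to Vickrey (1968), and it has been analyzed at a single bottleneck by Fosgerau and Lindsey (2013) and Hall and Savage (2019). Flow-dependent probabilities also occur in models of parking search (Boyles et al., 2015), capacitated routing (Zimmermann et al., 2021), and transit (Hamdouch and Lawphongpanich, 2010; Orlando et al., 2024). We know of no result in this literature that makes every tolled equilibrium globally optimal in a general network. The obstacle is that the set of flows travelers can generate now moves with the flows themselves. The system problem loses convexity, and tolls that support the optimum may support inferior equilibria too.

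Our main result, Proposition 3, extends the theorem of Rambha et al. (2018) to this setting. The probabilities on a link may depend on the flows of all links, as long as the dependence is Lipschitz and more traffic only makes slower states likelier. As in their analysis, link-states are independent, total link-state travel times are convex, and there is one value of time. The manager selects any feasible target flow and charges the usual marginal toll, plus a surcharge that switches on at the target flow of each link. Then an equilibrium exists, and every equilibrium is at least as good as the target. An optimal target therefore makes every equilibrium optimal. The result allows cycles, multiple origin-destination pairs, and any mixture of informed and uninformed travelers.

For an illustration, let 2 units of demand travel from node 1 to node 3. Link (1,3) takes 8 time units and link (1,2) takes 1. Two links join node 2 to node 3. One is a detour that takes 11. The other takes 1 normally and 20 during an incident, and has incident probability $\min\{0.1+X,\,0.9\}$ when its flow is $X$. Every delay is constant, so every marginal congestion toll is zero.

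Suppose $\eta$ travelers go to node 2 and take the detour exactly when they see an incident. Then $X=\eta(0.9-X)$, and the total expected travel time (TETT) is $16+4\eta-10X$. Table 1 compares the equilibrium with the optimum. Our surcharge on the risky link is 0 for $X<0.3$, $10/3$ at $X=0.3$, and $9.5$ for $X>0.3$.

*Table 1: Equilibrium and optimum in the example.*

| | $\eta$ | $X$ | Incident probability | TETT |
|---|---|---|---|---|
| UER with marginal tolls only | 1.25 | 0.5 | 0.6 | 16 |
| SOR | 0.5 | 0.3 | 0.4 | 15 |

The instrument itself is not new. Prices that clear link capacities appear in side-constrained assignment (Larsson and Patriksson, 1995; Li et al., 2019) and in tradable network permits (Akamatsu and Wada, 2017). Permits with a price ceiling go back to Roberts and Spence (1976). The contribution here is the global guarantee for a nonconvex problem whose feasible set moves. Its proof lets travelers imitate one distribution of link-states while facing another, in the spirit of Blackwell's (1953) garbling.

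Section 2 sets up the model, and Section 3 proves the main result. Section 4 derives a marginal cost formula for the surcharge and treats acyclic policies, static tolls, and different values of time. Section 5 shows by example that simpler schemes fail, and Section 6 concludes.

## 2 Preliminaries

Let $G=(N,A)$ be a directed network, possibly with parallel links, and let $A_i$ be the set of links leaving node $i$. Link $e$ has a finite set of states $S_e$. There are finitely many traveler classes. Class $k$ has demand $d_k>0$, an origin $u_k$, and a destination $v_k\ne u_k$ reachable from it. It also has a set $O_k\subseteq A$ of links whose states and tolls it sees from their tail nodes. Thus $O_k=A$ describes fully informed travelers, and $O_k=\varnothing$ describes travelers who cannot adapt.

First fix positive state probabilities $p=(p_e^s)$. On each arrival at node $i$, a traveler draws a fresh message $\theta\in\prod_{e\in A_i}S_e$ with probability $q^\theta=\prod_{e\in A_i}p_e^{\theta_e}$. This is the full-reset assumption, which is relaxed in Section 4.2.

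Let $\eta_i^k$ be the class $k$ flow through node $i$. Let $w_e^k(\theta)\ge0$ be the part of it that would choose $e\in A_i$ given message $\theta$. We require $w_e^k$ to depend only on the coordinates of $\theta$ in $O_k$, and to vanish on links leaving $v_k$. The link-state flows $x=(x_e^s)$ satisfy

$$\sum_{e\in A_i}w_e^k(\theta)=\eta_i^k\qquad\forall\,k,\ i\ne v_k,\ \theta\tag{1}$$

$$\eta_i^k=d_k\mathbf 1[i=u_k]+\sum_{e\text{ entering }i}\ \sum_\theta q^\theta w_e^k(\theta)\qquad\forall\,k,\ i\neq v_k\tag{2}$$

$$x_e^s=\sum_k\sum_{\theta:\,\theta_e=s}q^\theta w_e^k(\theta)\qquad\forall\,e,\ s\tag{3}$$

where $\theta$ ranges over the messages at the tail of $e$. Let $P(p)$ be the polyhedron of all such $x$. A capital letter denotes link totals, so that $X_e=\sum_sx_e^s$.

Let $\Pi_k$ be the finite set of deterministic stationary policies that take class $k$ to its destination with probability one. It does not depend on the positive vector $p$. Let $a^{k\pi}(p)$ list the expected number of traversals of each link-state under $\pi\in\Pi_k$. This is a smooth function of $p$.

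Equations (1)–(2) are the occupation measure constraints of a Markov decision process, and their extreme points come from these policies (Kallenberg, 1983). Hence each element of $P(p)$ is a policy mixture $\sum_{k,\pi}y_{k\pi}a^{k\pi}(p)$, with $y\ge0$ and $\sum_\pi y_{k\pi}=d_k$, plus a nonnegative circulation.

While link $e$ is in state $s$, it carries flow at the *rate* $r_e^s=x_e^s/p_e^s$ and has delay $t_e^s(r_e^s)$. Writing $h_e^s(r)=r\,t_e^s(r)$, the total travel time is

$$T(x,p)=\sum_{e\in A}\sum_{s\in S_e}p_e^s\,h_e^s(x_e^s/p_e^s).\tag{4}$$

Now let the probabilities be functions $p(X)$ of the link flows $X\in\mathbb R_+^A$. A *coupling* of distributions $p_e$ and $p'_e$ is a joint distribution $\gamma_e(s,s')$ with first marginal $p_e$ and second marginal $p'_e$. The following assumptions hold throughout.

- **(A1)** Each $t_e^s$ is positive, nondecreasing, and continuously differentiable on $[0,\infty)$, and each $h_e^s$ is convex.
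- **(A2)** All $p_e^s(X)$ are positive, and there are constants $L_{ef}\ge0$ such that $\frac12\sum_s|p_e^s(U)-p_e^s(V)|\le\sum_fL_{ef}|U_f-V_f|$ for all $U,V$.
- **(A3)** If $V\le U$, then $p_e(U)$ and $p_e(V)$ have a coupling in which $\gamma_e(s,s')>0$ only if $t_e^{s'}\le t_e^s$ pointwise.

For a link with a normal state and a slower incident state, (A3) says that the incident probability is nondecreasing in the flows.

A flow $x$ is *feasible* if $x\in P(p(X))$, and then $\mathrm{TETT}(x)=T(x,p(X))$. An *SOR flow* is a feasible flow of least TETT. A feasible $x$ is a *UER* under tolls $\tau$ if the generalized costs $c_e^s=t_e^s(r_e^s)+\tau_e^s$, evaluated at $x$, satisfy

$$c\cdot x\le c\cdot z\qquad\forall\,z\in P(p(X)).\tag{5}$$

For positive $c$, condition (5) rules out circulations and says that each class uses only policies of least expected cost.

The model of Rambha et al. (2018) is the case of constant $p$ and $O_k=A$, with their delay function equal to $x\mapsto t_e^s(x/p_e^s)$. Assumptions (A2) and (A3) then hold trivially, and their toll equals $r_e^s(t_e^s)'(r_e^s)$. They do not list convexity of $h_e^s$ as a hypothesis, but the convexity of their SOR program relies on it.

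## 3 SOR and Threshold Pricing

We first show that a flow can be carried from one probability vector to any other without changing its link totals.

**Proposition 1.** *Let $x\in P(p)$ have rates $r$, let $p'$ be positive, and let $\gamma_e$ be a coupling of $p_e$ and $p'_e$ for each link. Define $(x')_e^{s'}=\sum_s\gamma_e(s,s')\,r_e^s$. Then $x'\in P(p')$, $X'=X$, and*

$$T(x',p')\le\sum_e\sum_{s,s'}\gamma_e(s,s')\,h_e^{s'}(r_e^s).\tag{6}$$

*Proof.* The idea is that a traveler who receives $\theta'$ draws a fictitious message $\theta$ and acts on it. At node $i$ put $\Gamma(\theta,\theta')=\prod_{e\in A_i}\gamma_e(\theta_e,\theta'_e)$. Its marginals are the message distributions $q$ and $q'$. Take $(w,\eta)$ generating $x$, and set

$$(w')_e^k(\theta')=\sum_\theta\frac{\Gamma(\theta,\theta')}{(q')^{\theta'}}\,w_e^k(\theta).$$

The weights sum to one, so (1) holds with the same $\eta$. The weights are also products of conditional probabilities, one per link. The coordinates outside $O_k$ therefore sum out, and $(w')_e^k$ depends only on the coordinates in $O_k$. Next,

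$$\sum_{\theta':\,\theta'_e=s'}\Gamma(\theta,\theta')=q^\theta\,\frac{\gamma_e(\theta_e,s')}{p_e^{\theta_e}}.$$

Substituting this into (3) gives the stated $x'$. Summing it over $s'$ shows that each class keeps its total flow on each link. This gives (2) and $X'=X$.

Finally, the new rate in state $s'$ is the average of the $r_e^s$ with weights $\gamma_e(s,s')/(p')_e^{s'}$. Jensen's inequality for $h_e^{s'}$ gives (6). ∎

Any two distributions have a *maximal coupling*, in which $s\neq s'$ has probability $\varepsilon_e=\frac12\sum_s|p_e^s-(p')_e^s|$ (Lindvall, 1992). With this choice, $\|x'-x\|_1\le2\sum_e\varepsilon_e\max_sr_e^s$. It follows that $P$ is *continuous*: if $p_n\to p$ with $p$ positive, then $P(p)$ is exactly the set of limits of convergent sequences $x_n\in P(p_n)$.

In particular, the set of feasible flows is closed. It is nonempty, because sending each class along a fixed path, with link totals $X^0$, gives the flow $(p_e^sX_e^0)\in P(p)$ for every $p$. Also $T(x,p)\ge t_{\min}\sum_eX_e$, where $t_{\min}=\min_{e,s}t_e^s(0)>0$. Hence an SOR flow exists.

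For a vector of rates $r$, define the nonnegative quantities

$$H_e(r)=\max_{s,s'\in S_e}\big[h_e^{s'}(r_e^s)-h_e^s(r_e^s)\big],\qquad\Lambda_f(r)=\sum_eL_{ef}H_e(r).\tag{7}$$

The next result shows that $\Lambda_f$ bounds the harm done, through the probabilities, by one more unit of flow on link $f$.

**Proposition 2.** *Let $U,V\in\mathbb R^A_+$, and let $x\in P(p(U))$ have rates $r$. There is $x'\in P(p(V))$ with $X'=X$ and*

$$T(x',p(V))\le T(x,p(U))+\sum_f\Lambda_f(r)\,(V_f-U_f)^+.$$

*Proof.* Let $W$ be the componentwise maximum of $U$ and $V$. Apply Proposition 1 from $p(U)$ to $p(W)$ with maximal couplings. By (A2), the event $s\ne s'$ on link $e$ has probability at most $\sum_fL_{ef}(V_f-U_f)^+$. Since $T(x,p(U))=\sum_e\sum_{s,s'}\gamma_e(s,s')h_e^s(r_e^s)$, inequality (6) shows that the cost rises by at most $\sum_f\Lambda_f(r)(V_f-U_f)^+$.

Now apply Proposition 1 from $p(W)$ to $p(V)$ with the couplings of (A3). These only pair states with $h_e^{s'}\le h_e^s$, so the cost does not rise again. ∎

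Fix a feasible *target* $\bar x$ with rates $\bar r$, and numbers $M_e\ge\Lambda_e(\bar r)$. The *threshold tolls* are

$$\tau_e^s=r_e^s\,(t_e^s)'(r_e^s)+\sigma_e,\qquad\sigma_e\in\begin{cases}\{0\}&\text{if }X_e<\bar X_e,\\ [0,M_e]&\text{if }X_e=\bar X_e,\\ \{M_e\}&\text{if }X_e>\bar X_e.\end{cases}\tag{8}$$

A UER under threshold tolls is a feasible flow that satisfies (5) for some $\sigma$ allowed by (8). One may view $\sigma_e$ as the market price of $\bar X_e$ link permits when the manager sells additional permits at price $M_e$. We can now state the main result.

**Proposition 3.** *Assume (A1)–(A3), and let $\bar x$ be any feasible flow. Under the threshold tolls (8):*

*(a) a UER exists;*

*(b) every UER $x$ satisfies $\mathrm{TETT}(x)\le\mathrm{TETT}(\bar x)$;*

*(c) if $\bar x$ is an SOR flow, then $\bar x$ is a UER and every UER is an SOR flow;*

*(d) if $\bar x$ is an SOR flow and every $h_e^s$ is strictly convex, then $\bar x$ is the only UER.*

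*Proof.* For $U\in\mathbb R_+^A$, define the convex function

$$\Phi_U(z)=T(z,p(U))+\sum_eM_e(Z_e-\bar X_e)^+.$$

The gradient $m$ of the first term has entries $(h_e^s)'(r_e^s)=t_e^s(r_e^s)+r_e^s(t_e^s)'(r_e^s)$. The subgradients of the second term are exactly the vectors $\sigma$ in (8), repeated across the states of each link.

A point $x$ minimizes such a sum over a convex set if and only if some subgradient $\sigma$ satisfies $(m+\sigma)\cdot(z-x)\ge0$ for all $z$ in the set (Rockafellar, 1970, Theorems 23.8 and 27.4). Since $m+\sigma$ is the generalized cost,

$$\text{a feasible }x\text{ is a UER}\iff x\text{ minimizes }\Phi_X\text{ over }P(p(X)).\tag{9}$$

(a) The fixed-path flow shows that, for every $U$, the minimum of $\Phi_U$ over $P(p(U))$ is at most

$$\Phi^0=\sum_e\big[\max_sh_e^s(X_e^0)+M_eX_e^0\big].$$

Minimizers therefore exist, and their link totals lie in $[0,B]^A$ with $B=\Phi^0/t_{\min}$. Assign to each $U\in[0,B]^A$ the set of link totals of these minimizers. This set is nonempty and convex.

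The correspondence has a closed graph. To see this, let $U_n\to U$ with minimizers $x_n$, and pass to a subsequence with $x_n\to x$. By continuity of $P$, we have $x\in P(p(U))$, and any $z\in P(p(U))$ is a limit of points $z_n\in P(p(U_n))$. Taking limits in $\Phi_{U_n}(x_n)\le\Phi_{U_n}(z_n)$ shows that $x$ minimizes $\Phi_U$.

Kakutani's fixed point theorem now gives a vector $U$ and a minimizer $x$ with $X=U$. This flow is feasible, and by (9) it is a UER.

(b) We prove a slightly more general inequality. Let $x$ be feasible, let $p=p(X)$ and $\Delta=X-\bar X$, and let $\sigma$ be any link vector. Suppose that $(m+\sigma)\cdot(x-z)\le g$ for all $z\in P(p)$, where $m$ is evaluated at $x$.

Proposition 2, applied to $\bar x$ with $U=\bar X$ and $V=X$, gives $x'\in P(p)$ with $X'=\bar X$ and

$$T(x',p)\le\mathrm{TETT}(\bar x)+\sum_eM_e\Delta_e^+.\tag{10}$$

Because $\sigma$ does not depend on the state, $\sigma\cdot(x-x')=\sum_e\sigma_e\Delta_e$. Convexity of $T(\cdot,p)$ then gives

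$$T(x,p)\le T(x',p)+m\cdot(x-x')\le T(x',p)+g-\sum_e\sigma_e\Delta_e.\tag{11}$$

Combining (10) and (11),

$$\mathrm{TETT}(x)\le\mathrm{TETT}(\bar x)+g+\sum_e\big(M_e\Delta_e^+-\sigma_e\Delta_e\big).\tag{12}$$

At a UER we may take $g=0$, and (8) makes every term of the sum zero.

(c) By (b), every UER is optimal. To see that $\bar x$ is a UER, write $\bar p=p(\bar X)$ and take any $z\in P(\bar p)$. For $0<\lambda\le1$, let $z_\lambda=\bar x+\lambda(z-\bar x)$, with rates $r_\lambda$.

Proposition 2 with $U=\bar X$ and $V=Z_\lambda$ turns $z_\lambda$ into a feasible flow, which cannot cost less than $\bar x$. Thus

$$\begin{aligned}T(\bar x,\bar p)&\le T(z_\lambda,\bar p)+\lambda\sum_e\Lambda_e(r_\lambda)(Z_e-\bar X_e)^+\\&\le(1-\lambda)T(\bar x,\bar p)+\lambda\Big[T(z,\bar p)+\sum_e\Lambda_e(r_\lambda)(Z_e-\bar X_e)^+\Big].\end{aligned}$$

So $T(\bar x,\bar p)$ is at most the bracketed term. As $\lambda\to0$, we have $\Lambda_e(r_\lambda)\to\Lambda_e(\bar r)\le M_e$. Hence $\Phi_{\bar X}(\bar x)\le\Phi_{\bar X}(z)$, and (9) applies.

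(d) Let $x$ be a UER. It is optimal, so (10) and (11) hold with equality. By strict convexity, the first inequality in (11) is strict unless $x=x'$. Hence $X=X'=\bar X$. By (9), both $x$ and $\bar x$ minimize the strictly convex function $\Phi_{\bar X}$ over $P(\bar p)$, so $x=\bar x$. ∎

If the flow on link $f$ affects no probability, then we may take $M_f=0$, and the link needs no threshold. For constant probabilities all surcharges vanish and the target plays no role in the tolls. Part (c) then says that the UER flows under marginal tolls are exactly the SOR flows, which is the theorem of Rambha et al. (2018).

For an optimal target, the schedule can be made single-valued. Let $\bar\sigma$ be a surcharge vector that supports $\bar x$ in part (c), and charge $\bar\sigma_e$ when $X_e=\bar X_e$. All four conclusions still hold.

The schedule can also be made continuous at a small loss. Replace the jump by the piecewise linear function through $(\bar X_e-\delta,0)$, $(\bar X_e,\bar\sigma_e)$, and $(\bar X_e+\delta,M_e)$. Then $\bar x$ remains a UER, and by (12) every UER is within $\delta\sum_eM_e$ of the optimum.

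## 4 Solution Methods and Extensions

### 4.1 Thresholds and Surcharges

By Proposition 3(b), the manager need not solve the nonconvex system problem exactly. The TETT of any feasible flow found by a heuristic becomes a guarantee for all equilibria.

If only the links in a small set $F$ affect the probabilities, a near-optimal target can be found by convex programming. Take a grid of mesh $\delta$ covering the possible optimal flows on $F$. For each grid point $U$, minimize $T(x,p(U))$ over $x\in P(p(U))$ subject to $X_f\le U_f$ for $f\in F$. By Proposition 2, each solution yields a feasible flow of no greater cost. Now let $x^*$ be an SOR flow, and round $X^*$ up to the grid. Proposition 2 shows that the value at this grid point is at most $\mathrm{TETT}(x^*)+\delta\sum_f\Lambda_f(r^*)$. The number of programs grows exponentially with $|F|$.

For smooth probabilities, the optimum is supported by a surcharge that is itself a marginal cost. By Proposition 3(c), an SOR flow is a UER at positive costs, so it is a mixture of policies. Given such a mixture and generalized costs $c$, consider all arrivals at the tail of link $e$. Let $D_e^s$ be their number multiplied by their mean remaining cost, conditional on $e$ being in state $s$ at that arrival.

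**Proposition 4.** *Let $x^*$ be an SOR flow with rates $r$. Suppose that $p$ extends to a continuously differentiable map, with probability vectors as values, on a neighborhood of $X^*$. Then there is $\nu\ge0$ such that $x^*$ is a UER under the tolls $r_e^s(t_e^s)'(r_e^s)+\nu_e$ and, at the resulting generalized costs,*

$$\nu_f=\sum_e\sum_s\frac{\partial p_e^s}{\partial X_f}(X^*)\Big[D_e^s-(r_e^s)^2\,(t_e^s)'(r_e^s)\Big]\qquad\forall\,f\in A.\tag{13}$$

*Proof.* Write $x(y,U)=\sum_{k,\pi} y_{k\pi}a^{k\pi}(p(U))$ and $x^*=x(y^*,X^*)$. Consider minimizing $T(x(y,U),p(U))$ over policy mixtures $y$ and vectors $U$ in a small open ball around $X^*$, subject to $X(y,U)\le U$. By Proposition 2, every admissible point yields a feasible flow of no greater cost. So $(y^*,X^*)$ is optimal.

The Fritz John conditions over a convex set (Mangasarian, 1969) give $(\lambda_0,\nu)\ge0$, not all zero, with the following property. At $(y^*,X^*)$, the function $\mathcal L=\lambda_0T+\nu\cdot(X-U)$ has zero gradient in $U$, and $y^*$ minimizes its linearization in $y$. Since $\partial\mathcal L/\partial y_{k\pi}=(\lambda_0m+\nu)\cdot a^{k\pi}$, every used policy is cheapest for the costs $\lambda_0m+\nu$.

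Suppose that $\lambda_0=0$. The costs $\nu$ are nonnegative and do not depend on the state. For every $U$, the least policy cost of class $k$ is therefore the shortest path distance under $\nu$, which does not vary with $U$. So for each used policy, the function $U\mapsto\nu\cdot a^{k\pi}(p(U))$ has a minimum at $X^*$ and zero gradient there. This gives $0=\nabla_U\mathcal L=-\nu$, a contradiction. We may thus take $\lambda_0=1$, and $x^*$ is a UER for $c=m+\nu$.

At fixed $x$, we have $\partial T/\partial p_e^s=-(r_e^s)^2(t_e^s)'(r_e^s)$. It remains to differentiate $c\cdot x(y^*,U)$ with $c$ held fixed. For one policy, let $Q_i(\theta)$ be the cost of the link chosen at $(i,\theta)$ plus the expected cost from its head. The expected cost from node $i$ is $C_i=\sum_\theta q^\theta Q_i(\theta)$. Differentiating this linear system and solving it gives

$$dC_{u_k}=\sum_in_i\sum_\theta Q_i(\theta)\,dq^\theta=\sum_in_i\sum_{e\in A_i}\sum_s\mathbb E[Q_i\mid\theta_e=s]\,dp_e^s,$$

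where $n_i$ is the expected number of visits to $i\neq v_k$. Summing over policies with weights $y^*$ gives $\sum_{e,s}D_e^s\,dp_e^s$. The condition $\nabla_U\mathcal L=0$ is now (13). ∎

Suppose that nobody observes states and that $p_e$ depends only on $X_e$. Then (13) reduces to the classical accident externality $X_e\sum_s(p_e^s)'(X_e)\,t_e^s(X_e)$. With recourse, the term $D_e^s$ also counts the detours that a disruption causes. Proposition 4 does not exclude other equilibria, and Section 5 shows that they can occur.

### 4.2 Restricting Cycles

Full reset can reward travelers for circling until a link clears. Proposition 3 does not depend on this feature. Give each class a finite nonempty set of permitted walks, such as all simple paths. Let each traveler draw one state per link, independently across links, for the whole trip. Let the set of links whose states she has seen be any function of her walk so far, which allows information about distant links. There are finitely many deterministic history-dependent policies. Redefine $P(p)$ as the polytope of flows generated by their mixtures.

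Proposition 1 remains true. On first seeing link $e$ in state $s'$, the traveler draws a fictitious state $s$ with probability $\gamma_e(s,s')/(p')_e^{s'}$. She then follows her old policy on the fictitious states. This is a mixture of deterministic policies, because the draws for every $(e,s')$ can be made before departure.

The pairs $(s,s')$ are independent across links with laws $\gamma_e$, and the walk depends only on the fictitious states. The flow on $e$ in true state $s'$ is therefore $\sum_sx_e^s\gamma_e(s,s')/p_e^s$, as required, and (6) follows from Jensen's inequality as before.

The proofs of Propositions 2 and 3 use only Proposition 1, the closedness and convexity of $P(p)$, and the availability of fixed routes. Both results therefore hold for exactly acyclic policies without reset. We make no claim about efficient computation here, since finding an optimal acyclic policy is NP-hard (Rambha et al., 2018).

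### 4.3 Static Tolls and Values of Time

Suppose that disruptions change only capacities, so that $t_e^s(r)=t_e^0+b_e^sr^\kappa$ with a common exponent $\kappa\ge1$. The generalized cost under (8) is then

$$(\kappa+1)\Big[t_e^s(r_e^s)+\frac{\sigma_e-\kappa t_e^0}{\kappa+1}\Big].$$

Scaling all costs does not change (5). So Proposition 3 also holds for the charges $(\sigma_e-\kappa t_e^0)/(\kappa+1)$. These may be negative, but they do not depend on the state. In deterministic networks, the same rescaling gives the demand-independent tolls of Colini-Baldeschi et al. (2018). It implies that in the Sioux Falls experiments of Rambha et al. (2018), where $\kappa=4$, a static rebate of 80% of free-flow time attains the SOR exactly.

Finally, return to general delays and let class $k$ have value of time $\alpha_k>0$, so that it minimizes the expectation of $\alpha_kt+\tau$. Here we obtain a weaker conclusion, which does not exclude other equilibria. The proof combines Proposition 2 with the duality argument of Fleischer et al. (2004), Karakostas and Kolliopoulos (2004), and Yang and Huang (2004).

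**Proposition 5.** *For any values of time and any SOR flow $x^*$, there are fixed nonnegative link-state tolls, common to all classes, under which $x^*$ is the total flow of an equilibrium.*

*Proof.* Let $p^*$ and $t^*$ be the probabilities and delays at $x^*$, and let $P_k(p^*)$ be the polyhedron of class $k$ flows. Minimize $\sum_k\alpha_kt^*\cdot z^k$ over $z^k\in P_k(p^*)$ subject to $z=\sum_kz^k\le x^*$. This linear program is feasible and bounded below. Take an optimal solution, with multipliers $\tau\ge0$ for the constraints $z\le x^*$. Each $z^k$ then minimizes the cost $\alpha_kt^*+\tau$ over $P_k(p^*)$.

Suppose $z\ne x^*$. Then $T(z,p^*)<T(x^*,p^*)$, because each $h_e^s$ is strictly increasing. Proposition 2 with $U=X^*$ and $V=Z\le X^*$ gives a feasible flow cheaper than $x^*$, which is impossible. So $z=x^*$. ∎

## 5 Demonstration

Threshold tolls differ from the classical marginal toll in two ways. They use information from the whole network, through $\bar x$, and they have a jump. We examine each feature on small networks that satisfy (A1)–(A3).

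Consider networks in which $p_e$ depends only on $X_e$. A *local rule* computes nonnegative tolls for a link from its delay functions, its probability function, and its own link-state flows. We require it to leave single-state links of constant delay untolled. The marginal toll is a local rule. An instance has *severity* at most $R$ if $t_e^{s'}\le R\,t_e^s$ for all $e,s,s'$. The *inefficiency* of a flow is its TETT divided by the optimal TETT.

**Proposition 6.** *Among instances of severity at most $R$, where $R>1$:*

*(a) every UER under the marginal toll has inefficiency at most $R$;*

*(b) for every local rule and every $\varepsilon>0$, some instance has a UER of inefficiency at least $R-\varepsilon$;*

*(c) if $R\ge81$, then for every local rule some instance has either no UER or a UER of inefficiency at least $R^{1/4}/16$. This instance has fully informed travelers and one random link, whose incident probability is affine over all attainable flows.*

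*Proof.* (a) A UER $x$ under the marginal toll minimizes $T(\cdot,p(X))$ over $P(p(X))$. Carry an SOR flow to $p(X)$ by Proposition 1, using any couplings. By (6), its cost grows by a factor of at most $R$.

(b) Uninformed travelers choose between parallel links $e$ and $f$. Link $e$ has delay 1 normally and $R$ in an incident. Fix $0<\delta<1/2$. The incident probability is $\delta$ for $X_e\le1$, is $1-\delta$ for $X_e\ge1+\delta$, and is linear in between.

Let $b$ be the expected generalized cost of $e$ under the rule when $1+\delta$ uninformed travelers use it. Give $f$ the constant delay $b$. For any demand of at least $1+\delta$, putting $1+\delta$ on $e$ and the rest on $f$ is a UER.

If $b\le\delta^{-1/2}$, take demand $1+\delta$. The UER costs at least $(1-\delta)R$, while moving $\delta$ units to $f$ gives a cost of at most $1+\delta R+\sqrt\delta$. If $b>\delta^{-1/2}$, take demand 3. The UER costs at least $\delta^{-1/2}$, while using only $e$ costs at most $3R$. Letting $\delta\to0$ proves the claim.

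(c) Let $n=R^{1/4}\ge3$. Link $e=(o,j)$ has delay 1 normally and $n^4$ in an incident. Its incident probability is $\beta=\min\{n^{-2}+X_e,\,1/2\}$. Links $(j,v_1)$ and $(j,v_2)$ have delay 1. The direct links $(o,v_1)$ and $(o,v_2)$ have delays $n+1$ and $n^4+1$. The total demand from $o$ will be $1/n$, so $\beta=n^{-2}+X_e\le2/n$.

First let all demand be bound for $v_1$. Using $e$ exactly in its normal state costs at most $5/n$. Suppose that a UER exists. It does not use the incident state. Let $r\le1/n$ be its rate in the normal state. If $r\le1/(2n)$, then at least half of the demand takes the direct link. The TETT is then at least $1/2$, and the inefficiency is at least $n/10$.

Otherwise $r>1/(2n)$. The normal state then has generalized cost at most $n$, with equality if $r<1/n$. Also $\beta\ge X_e=(1-\beta)r\ge1/(4n)$. Form a second instance by redirecting $n^{-2}$ units of demand to $v_2$. Let these travelers use $e$ exactly in its normal state, and let the others use that state at rate $r-n^{-2}$. The flows on $e$, and hence its tolls, are unchanged, so this is a UER. Its TETT is at least $n^{-2}\beta n^4\ge n/4$.

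Now send all travelers bound for $v_1$ along their direct link, and keep the policy of the others. Then $\beta\le2n^{-2}$, and the TETT is at most

$$\frac{n+1}{n}+n^{-2}\big[2+2n^{-2}(n^4+1)\big]<4.$$

The inefficiency is therefore at least $n/16$. ∎

Parts (a) and (b) show that the best worst-case inefficiency of a local rule is exactly $R$, whereas threshold tolls achieve 1. The loss in part (c) is caused by recourse. If nobody in that network observed states, the expected total time on $e$ would be a convex function of $X_e$ alone, and its local marginal cost toll would be optimal.

The next example shows that the jump is needed for exact optimality.

**Proposition 7.** *There is a two-link instance in which the marginal toll, plus any state-independent surcharge that is a continuous function of $X$, admits a UER that is not optimal.*

*Proof.* One unit of fully informed demand chooses between parallel links $e$ and $f$. Write $z=X_f$. Link $f$ has delay $1+2z$. Link $e$ has delay 3 normally and 6 in an incident. Its incident probability $\beta(z)$ is $2z-\frac12$, truncated to the interval $[\frac14,\frac34]$.

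The TETT equals $3-2z+2z^2$ plus three times the flow in the incident state. Since $\beta(\frac12)=\frac12$, that flow can be zero at $z=\frac12$. So every optimum has $z=\frac12$.

Let $c(z)=1+4z+\sigma_f-\sigma_e$, which is continuous in $z$. Travelers compare $c(z)$ with 3 or 6, according to the state they see. A UER with $X_f=z$ exists in each of these cases:

- $z\le\beta(z)$ and $c(z)=6$;
- $z\ge\beta(z)$ and $c(z)=3$;
- $z=\beta(z)$ and $3\le c(z)\le6$;
- $z=0$ and $c(0)\ge6$, or $z=1$ and $c(1)\le3$.

Here $z\le\beta(z)$ on $[0,\frac14]\cup[\frac12,\frac34]$, and $z\ge\beta(z)$ on $[\frac14,\frac12]\cup[\frac34,1]$. Suppose that no UER has $z\ne\frac12$.

Then $c(1)>3$, and by continuity $c>3$ on $[\frac34,1]$. The third case forces $c(\frac34)>6$, and the first then forces $c>6$ on $(\frac12,\frac34]$.

Likewise $c(0)<6$, so $c<6$ on $[0,\frac14]$. The third case forces $c(\frac14)<3$, and the second then forces $c<3$ on $[\frac14,\frac12)$. The two conclusions contradict continuity at $\frac12$. ∎

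## 6 Summary

This paper extended marginal cost pricing with recourse to networks in which traffic raises the likelihood of disruptions. Under (A1)–(A3), with independent link-states and a common value of time, the marginal toll plus a bounded threshold surcharge makes every equilibrium at least as good as a chosen feasible target. An optimal target makes every equilibrium globally optimal, and constant probabilities give back the theorem of Rambha et al. (2018). The guarantee covers partly informed populations and acyclic policies without reset. Neither local rules nor continuous state-independent surcharges can provide it in general.

Several questions remain open. (1) Proposition 7 does not cover continuous nonnegative tolls with state-dependent surcharges, and we do not know whether these always suffice. (2) For different values of time we showed only that the optimum is an equilibrium. (3) The coupling argument uses independence across links and probabilities that depend on total link flows, so correlated states and state-specific breakdown rates need further ideas. (4) Computing good thresholds in large networks with many flow-sensitive links remains to be studied.
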